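# Optimal Utility Design When Agents Disagree on the Shape of the Welfare

Claude

*Autonomous unpublished manuscript*

**Abstract.** Utility design steers a multi-agent system by giving each agent an objective computed from its own model of the mission. Konda, Chandan and Marden studied agents whose models have relative error at most $\delta<1$. Their results concern errors that rescale a commonly known welfare curve, and for set covering they obtained the optimal price of anarchy $1-e^{-\beta}$, where $\beta=(1-\delta)/(1+\delta)$. This paper allows each agent to be wrong about the entire curve. For positive resource welfare that depends on the number of users, we characterize the best price of anarchy over all local utility designs, under any set-valued model of the errors. For nondecreasing concave curves of curvature at most $c\in(0,1]$, we find this optimum in closed form for every number of agents $n\ge2$, together with an explicit mechanism that attains it. Its infimum over $n$ is $(1-c)\beta+c(1-e^{-\beta})$. In particular, the set covering guarantee holds for all nondecreasing concave curves under arbitrary pointwise errors of relative size $\delta$. In contrast, for monotone submodular welfare that depends on the identities of the users, and for $\delta>0$, the reciprocal of the optimal price of anarchy of local designs is $2\delta n/(1-\delta)$ up to an additive $2$.

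## I. INTRODUCTION

Teams of sensors or vehicles often have to divide up a set of tasks without a central planner. One way to coordinate them is to give each agent a utility function and let it optimize independently. The design is then judged by its *price of anarchy* [2], the worst ratio of equilibrium welfare to optimal welfare.

An agent can only compute its utility from what it believes about the tasks. Konda, Chandan and Marden [1] introduced a model in which each agent knows the welfare curve of each resource up to a relative error $\delta$, and they posed the problem of finding the best utility mechanism. They treated the case where the shape of the curve is common knowledge, only a scalar multiplier is uncertain, and utilities are linear in that multiplier. For this case they gave a linear program [1, Thm. 1], and for set covering a closed form [1, Thm. 2]. Yet an agent that misjudges a success probability is wrong about the shape of the curve as well. Two questions remain:

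- *What is the best utility mechanism when agents disagree about entire welfare curves?*
- *For which objectives does the set covering guarantee survive such disagreement?*

We answer the first question for every positive resource welfare that depends on the number of users. For the second, we show that the guarantee survives for all nondecreasing concave curves, and that it fails for general submodular objectives. Throughout, an agent's utility may depend only on the users of the resources it selects and on its own beliefs about those resources. The table places the concave result among the known optimal guarantees. Each entry is a worst case over the number of agents, and $\beta=(1-\delta)/(1+\delta)$.

| Welfare | Errors | Optimal price of anarchy |
|---|---|---|
| set covering | none | $1-1/e$ (Gairing [3]) |
| concave, curvature $\le c$ | none | $1-c/e$ (Chandan et al. [7]) |
| set covering | scalar | $1-e^{-\beta}$ (Konda et al. [1]) |
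| concave, curvature $\le c$ | entire curve | $(1-c)\beta+c(1-e^{-\beta})$ (Theorem 2) |

Our analysis uses several earlier ideas. The classification of resources by three integers, and the associated duality, are due to Paccagnan, Chandan and Marden [4], [5], building on Roughgarden's smoothness argument [6]. Layered instances in which every agent is indifferent between two actions appear in [3] and [1].

Besides [1], the closest work is that of Chandan, Paccagnan and Marden [7], whose basis for the concave curves we use in the analysis. Their mechanism weights a separate rule for each basis curve by a second difference of the welfare. These weights need not be even approximately known here. For example, $\min(k,t)$ and $\min(k,t+1)$ are different basis curves, although they are within relative distance $1/t$. The results of [1] therefore cannot be applied to one basis curve at a time. Our mechanism takes no differences: for $c=1$ it pays the equal share that the agent would receive at a suitably chosen effective load.

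Other forms of imperfect information have also been studied, including biased utilities [8], random resource values [9], misspecified tolls [10] and limited observation of actions [11]. In centralized submodular maximization, adversarial multiplicative errors are known to cause exponential query lower bounds [13], [14]. Our negative result is similar in spirit, but it comes from disagreement between agents and assumes no limit on computation.

Section II describes the model. Section III characterizes the price of anarchy of any mechanism and identifies an optimal one. Section IV contains the main result, the exact solution for concave welfare, and treats an unknown $\delta$. Section V considers submodular welfare. All proofs are in the appendix.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $z_+=\max(z,0)$. For a set $T$, we abbreviate $T\cup\{i\}$ and $T\setminus\{i\}$ to $T+i$ and $T-i$. For $\delta\in[0,1)$, let $B=(1+\delta)/(1-\delta)$ and $\beta=1/B$.

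## II. THE MODEL

There are $n\ge2$ agents and a finite set $\mathcal R$ of resources. Agent $i$ chooses an action $a_i$ from a nonempty set $\mathcal A_i\subseteq2^{\mathcal R}$. Games with fewer agents are included by giving some agents only the empty action. In an allocation $\mathbf a=(a_1,\dots,a_n)$, the set of users of $r$ is denoted by $N_r(\mathbf a)$.

Each resource has a true state $y_r$ in a set $Y$. A resource in state $y$ with $k$ users yields $W(k;y)$, where $W(0;y)=0$ and $W(k;y)>0$ for $k\in[n]$. The system welfare is
$$W(\mathbf a)=\sum_{r\in\mathcal R}W(|N_r(\mathbf a)|;y_r).$$

Each state $y$ has a nonempty set $S(y)$ of admissible beliefs, and we put $S=\bigcup_yS(y)$. Agent $i$ holds a belief $s_{i,r}\in S(y_r)$ about resource $r$. No relation between the beliefs of different agents is assumed. The model of [1] is the case
$$S(y)=\{s\in Y:\ |W(k;s)-W(k;y)|\le\delta\,W(k;y)\ \text{ for all }k\in[n]\}.\tag{1}$$
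Several known kinds of resources are handled by taking disjoint unions of their state and belief sets.

A *mechanism* is any map $U:[n]\times S\to\mathbb R$. It gives agent $i$ the utility
$$U_i(\mathbf a)=\sum_{r\in a_i}U(|N_r(\mathbf a)|;s_{i,r}).$$
Our impossibility results hold for a larger class. The *view* of agent $i$ at $\mathbf a$ is the multiset of pairs $(N_r(\mathbf a),s_{i,r})$ with $r\in a_i$. A *local design* assigns to each agent an arbitrary real function of its view. It need not be additive over resources or treat the agents alike.

An allocation is an *equilibrium* if no agent gains by a unilateral change of action. The price of anarchy $\mathrm{PoA}$ of a design is the infimum of $W(\mathbf a)/\max_{\mathbf a'}W(\mathbf a')$ over all games with positive optimal welfare, all admissible beliefs and all equilibria $\mathbf a$.

Equilibria may fail to exist when beliefs differ. All our guarantees therefore also cover the expected welfare of *coarse correlated equilibria*, which always exist. These are the distributions over allocations under which no agent gains in expectation by switching to a fixed action.

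**Example 1 (Weapon-target assignment [16]).** A target of value $V>0$, engaged by $k$ weapons that each succeed with probability $q\in(0,1]$, yields $V(1-(1-q)^k)$. This is one of the motivating examples in [1]. The theorems there apply if $q$ is known to all agents. The results below allow disagreement on both $V$ and $q$.

## III. CHARACTERIZATION OF THE OPTIMAL PoA

A *pattern* is a tuple $\kappa=(a,x,b,y,s,s')$, where $a,x,b$ are nonnegative integers with $1\le a+x+b\le n$, $y\in Y$, and $s,s'\in S(y)$. It describes a resource in state $y$ with three groups of users. There are $a$ agents with belief $s$ who use it only at equilibrium, $b$ agents with belief $s'$ who use it only at the optimum, and $x$ agents who use it in both. Define
$$W^{\rm ne}(\kappa)=W(a+x;y),\qquad W^{\rm opt}(\kappa)=W(b+x;y),$$
$$D_U(\kappa)=a\,U(a+x;s)-b\,U(a+x+1;s').$$
Here and below, a term with coefficient zero is omitted.

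A *chain* is a sequence of patterns $\kappa_0,\dots,\kappa_m$, with $m\ge0$ and $a_0=b_m=0$, such that for every $h<m$,
$$b_h\ge1,\quad a_{h+1}\ge1,\quad a_{h+1}+x_{h+1}=a_h+x_h+1,\quad s_{h+1}=s'_h.\tag{2}$$
Thus joining a resource of pattern $\kappa_h$ looks the same as remaining on one of pattern $\kappa_{h+1}$, although the true states may differ. The *weights* of the chain are $\theta_0=1$ and $\theta_{h+1}=\theta_hb_h/a_{h+1}$. Set
$$\rho^*=\inf_{\text{chains}}\ \frac{\sum_h\theta_hW^{\rm ne}(\kappa_h)}{\sum_h\theta_hW^{\rm opt}(\kappa_h)}.\tag{3}$$
The denominator is positive because $a_0=0$.

**Theorem 1.** *Let $Y$, $W$ and $S(\cdot)$ be as in Section II.*

*(i) For every mechanism $U$, $\mathrm{PoA}(U)$ is the largest $\rho$ for which some $\lambda\ge0$ satisfies*
$$\rho\,W^{\rm opt}(\kappa)+\lambda D_U(\kappa)\le W^{\rm ne}(\kappa)\quad\text{for all patterns }\kappa.\tag{4}$$
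*The same guarantee holds for coarse correlated equilibria.*

*(ii) No local design has price of anarchy above $\rho^*$. The value $\rho^*$ is attained by the real-valued mechanism defined for $k=n,n-1,\dots,1$ by*
$$U^*(k;s)=\inf_\kappa\ \frac{W^{\rm ne}(\kappa)-\rho^*W^{\rm opt}(\kappa)+b\,U^*(k+1;s')}{a}.\tag{5}$$
*The infimum is over patterns $(a,x,b,y,s,s')$ with the given $s$, with $a\ge1$ and with $a+x=k$.*

For scalar states and $U(k;s)=s\,u(k)$ with $u\ge0$, part (i) is the dual of the linear program in [1, Thm. 1]. Part (ii) solves the general design problem posed in [1, Eq. (9)]. It also shows that nonadditive or agent-specific local designs bring no improvement.

The true curve may change its shape at every step of a chain, so (3) can be hard to evaluate. We next evaluate it for the concave curves.

## IV. CONCAVE WELFARE RESULTS

In this section a state is the curve itself, so $W(k;y)=y(k)$. For $c\in(0,1]$, let $\mathcal C_c$ be the set of concave functions $y:\{0,\dots,n\}\to\mathbb R$ with
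$$y(0)=0,\qquad y(1)>0,\qquad y(n)-y(n-1)\ge(1-c)\,y(1).$$
These are the nondecreasing concave curves of curvature at most $c$, and $\mathcal C_1$ places no restriction on curvature. We take $Y=\mathcal C_c$, and we let $S(y)$ contain *every* function $s$ with
$$(1-\delta)\,y(k)\le s(k)\le(1+\delta)\,y(k),\qquad k=0,\dots,n.\tag{6}$$
Beliefs need not be concave or monotone.

Let $w(k)=(1-c)k+c\min(k,1)$ and $p_k=\beta^k/k!$. For $x\in\{0,1\}$, let $\tau_x=np_n/(n-x)$. Define
$$\rho_n(\delta,c)=\min_{x\in\{0,1\}}\ \frac{\sum_{k=0}^{n-1}p_kw(k)+\tau_xw(n)}{\sum_{k=0}^{n-1}p_k+x\tau_x}.\tag{7}$$
Writing $\rho=\rho_n(\delta,c)$, define $\sigma$ and $v_1,\dots,v_{n+1}$ by
$$\rho=(1-c)\beta+c\sigma,\qquad v_1=1,\qquad v_{k+1}=Bkv_k+1-1/\sigma.\tag{8}$$
Lemma 3 shows that $0<\sigma\le\rho$ and $0<v_k\le1$. Finally, extend a curve $s$ to a function $\bar s$ on $[0,\infty)$. On $[0,n]$ we interpolate linearly, and for $z\ge n$ we set $\bar s(z)=s(n)+(1-c)s(1)(z-n)$.

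**Theorem 2.** *Let $n\ge2$, $\delta\in[0,1)$ and $c\in(0,1]$, with true curves in $\mathcal C_c$ and beliefs satisfying (6). The mechanism*
$$U^{\rm opt}(k;s)=(\rho-\sigma)\,s(1)+\sigma\,v_k\,\bar s(1/v_k)\tag{9}$$
*has price of anarchy $\rho_n(\delta,c)$. No local design does better, even if all true curves and beliefs are multiples of $w$. Moreover,*
$$\inf_{n\ge2}\rho_n(\delta,c)=\lim_{n\to\infty}\rho_n(\delta,c)=(1-c)\beta+c\,(1-e^{-\beta}).\tag{10}$$

In the worst case over $\mathcal C_c$, errors in shape therefore cost no more than errors in scale. This holds for each $n$.

For $c=1$, the mechanism is proportional to $\bar s(m_k)/m_k$ with $m_k=1/v_k$. This is the equal share rule [15], evaluated at the effective load $m_k$ in place of $k$. For every $c$, (9) is a nonnegative combination of values of $s$, so a relative error $\delta$ in the curve causes a relative error of at most $\delta$ in the utility. The main work is to show that the same effective loads serve all curves in $\mathcal C_c$.

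The family in Example 1 lies in $\mathcal C_1$ and contains the set covering curves, for which $q=1$. Both bounds of Theorem 2 apply to it, which gives the following.

**Corollary 1.** *For weapon-target assignment with states $V>0$, $q\in(0,1]$ and belief sets (1), the optimal price of anarchy of local designs is $\rho_n(\delta,1)\ge1-e^{-\beta}$.*

**Remark.** The proof of [1, Thm. 2] gives the $x=1$ fraction in (7), with $c=1$, as the set covering optimum for $n$ agents. The $x=0$ fraction can be smaller. For $n=2$ and $\delta=1/2$, the two are $4/13$ and $7/24$. Thus (7) also corrects that finite-$n$ expression. The limit stated in [1, Thm. 2] is unaffected.

The designer may not know $\delta$. For this question we take $c=1$ and use the set covering rule of [1, Thm. 2], which is Gairing's rule [3] when $\delta=0$:
$$\gamma_k=\frac1{e^\beta-1}\sum_{j\ge k}\frac{(k-1)!\,\beta^{\,j-k+1}}{j!}.\tag{11}$$
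We extend it to arbitrary curves by $U^\delta(k;s)=\gamma_k\,\bar s(1/\gamma_k)$.

**Proposition 1.** *Let the true curves lie in $\mathcal C_1$. Suppose that $U^\delta$ is used, while (6) holds with $\delta'\in[0,1)$ in place of $\delta$. Put $B'=(1+\delta')/(1-\delta')$. The infimum over $n$ of the price of anarchy is $1/\mu$, where*
$$\mu=1+\frac{B'}{B(e^\beta-1)}+\Big(\frac{B'}B-1\Big)_+\gamma_2.$$
*In particular, for every $n$ and every $\delta'$, the single mechanism $U^0$ guarantees*
$$\frac1{B'+1/(e-1)}\ \ge\ 0.98\,\big(1-e^{-1/B'}\big).$$

The value $\mu$ is the one derived for set covering with scalar errors in the proof of [1, Prop. 2]. The trade-off found there between underestimating and overestimating $\delta$ thus carries over to all of $\mathcal C_1$ with errors in shape. Ignorance of $\delta$ costs at most two percent of the best guarantee valid for all $n$.

## V. SUBMODULAR WELFARE RESULTS

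Now let the agents have different capabilities, so that the welfare of a resource depends on who uses it. The state of $r$ is a monotone submodular function $f_r:2^{[n]}\to\mathbb R_{\ge0}$ with $f_r(\emptyset)=0$, and $W(\mathbf a)=\sum_rf_r(N_r(\mathbf a))$. A belief about $r$ is any set function $s$ with $(1-\delta)f_r\le s\le(1+\delta)f_r$.

For $\delta=0$, Vetta [12] showed that a price of anarchy of $1/2$ is guaranteed by the marginal contribution design
$$U_i(\mathbf a)=\sum_{r\in a_i}\big[s_{i,r}(N_r(\mathbf a))-s_{i,r}(N_r(\mathbf a)-i)\big].$$
For fixed $\delta>0$, no local design has a positive guarantee independent of $n$.

**Theorem 3.** *Let $\delta\in(0,1)$. In the submodular model, every local design has*
$$\mathrm{PoA}\le\frac1{(B-1)n},$$
*even if all beliefs are monotone and submodular. The marginal contribution design has*
$$\mathrm{PoA}\ge\frac1{(B-1)n+2},$$
*and this guarantee extends to coarse correlated equilibria.*

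## VI. CONCLUSION

When resource welfare depends on the number of users, the optimal local design under inconsistent beliefs is determined by chains of resources that agents cannot tell apart. For concave curves of bounded curvature, the worst chain uses a single shape, and a rule built from equal shares at effective loads is optimal for every $n\ge2$ and $\delta<1$. For general submodular welfare, a constant guarantee requires $\delta=O(1/n)$. Our impossibility results do not cover protocols in which agents exchange beliefs, and we leave open how much such communication can help.

## APPENDIX

**Lemma 1.** *Given patterns $\kappa_0,\dots,\kappa_m$ and positive rationals $\theta_0,\dots,\theta_m$, there are an integer $M>0$ and a game with action sets $\{a_i^{\rm ne},a_i'\}$ such that*
$$W(\mathbf a^{\rm ne})=M\sum_h\theta_hW^{\rm ne}(\kappa_h),\qquad W(\mathbf a')=M\sum_h\theta_hW^{\rm opt}(\kappa_h).$$
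*For every mechanism $U$ and every agent $i$,*
$$U_i(\mathbf a^{\rm ne})-U_i(a_i',\mathbf a^{\rm ne}_{-i})=\frac Mn\sum_h\theta_hD_U(\kappa_h).$$
*If the patterns form a chain and the $\theta_h$ are its weights, then $\mathbf a^{\rm ne}$ is an equilibrium of every local design.*

*Proof.* For each $h$, create $M\theta_h$ resources in state $y_h$. Divide them equally among the ordered triples $(P,X,Q)$ of disjoint sets of agents with sizes $(a_h,x_h,b_h)$. Choose $M$ so that all these numbers are integers. Agents in $Q$ hold belief $s_h'$ about such a resource, and all others hold $s_h$. Let $a_i^{\rm ne}$ consist of the resources with $i\in P\cup X$, and let $a_i'$ consist of those with $i\in X\cup Q$. The two welfare formulas follow.

Compare the views of $i$ at $\mathbf a^{\rm ne}$ and at $(a_i',\mathbf a_{-i}^{\rm ne})$. A resource with $i\in X$ contributes the same pair to both. By symmetry, the other resources of index $h$ contribute as follows:

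- To the first view, they contribute $M\theta_ha_h/n$ pairs $(T,s_h)$, spread evenly over the sets $T\ni i$ of size $a_h+x_h$.
- To the second view, they contribute $M\theta_hb_h/n$ pairs $(T,s'_h)$, spread evenly over the sets $T\ni i$ of size $a_h+x_h+1$.

This gives the utility difference. For a chain, (2) and $\theta_hb_h=\theta_{h+1}a_{h+1}$ show that index $h$ contributes to the second view exactly what index $h+1$ contributes to the first. Since $a_0=b_m=0$, the two views are equal. ∎

**Proof of Theorem 1(i).** Suppose that $(\rho,\lambda)$ satisfies (4). Fix a game, an optimal allocation $\mathbf a^{\rm opt}$ and any allocation $\mathbf a$.

To each resource $r$ used in either allocation, assign a pattern $\kappa_r$ with state $y_r$. Its integers $a,x,b$ count the agents using $r$ only in $\mathbf a$, in both, and only in $\mathbf a^{\rm opt}$. Choose $s$ to maximize $U(a+x;\cdot)$ among the beliefs of the first group, and $s'$ to minimize $U(a+x+1;\cdot)$ among those of the last. For an empty group, choose any member of $S(y_r)$. Then
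$$\lambda\sum_i\big[U_i(\mathbf a)-U_i(a_i^{\rm opt},\mathbf a_{-i})\big]\le\lambda\sum_rD_U(\kappa_r)\le W(\mathbf a)-\rho W(\mathbf a^{\rm opt}).$$
The left side has nonnegative expectation in any coarse correlated equilibrium. This proves the guarantee $\rho$.

Conversely, let $\rho=\mathrm{PoA}(U)$, and write $g=W^{\rm ne}-\rho W^{\rm opt}$ and $D=D_U$. For positive rational weights, Lemma 1 gives
$$\sum_h\theta_hD(\kappa_h)\ge0\quad\Longrightarrow\quad\sum_h\theta_hg(\kappa_h)\ge0.\tag{12}$$
In particular, $g(\kappa)\ge0$ whenever $D(\kappa)\ge0$. If $U\equiv0$, then (4) holds with $\lambda=0$. Otherwise some pattern with integers $(k,0,0)$ or $(0,k-1,1)$ has $D>0$, and we set
$$\lambda=\inf\{g(\kappa)/D(\kappa):D(\kappa)>0\}\ge0.$$
Then (4) holds for all patterns with $D\ge0$.

Let $D(\kappa')<0<D(\kappa)$. Apply (12) with weight $1$ on $\kappa'$ and with rational weights on $\kappa$ that decrease to $-D(\kappa')/D(\kappa)$. In the limit, $g(\kappa')\ge D(\kappa')g(\kappa)/D(\kappa)$. Letting $g(\kappa)/D(\kappa)$ tend to $\lambda$ gives (4) for $\kappa'$. ∎

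**Proof of Theorem 1(ii).** The upper bound follows by applying Lemma 1 to each chain.

For attainment, put $g=W^{\rm ne}-\rho^*W^{\rm opt}$, so that $\sum_h\theta_hg(\kappa_h)\ge0$ on every chain. A *tail from $(k,s)$* is a sequence of patterns $\kappa_1,\dots,\kappa_m$ that satisfies (2) for $1\le h<m$ and has
$$a_1\ge1,\qquad a_1+x_1=k,\qquad s_1=s,\qquad b_m=0.$$
Its *cost* is $\sum_h\eta_hg(\kappa_h)$, where $\eta_1=1/a_1$ and $\eta_{h+1}=\eta_hb_h/a_{h+1}$. By backward induction in (5), $U^*(k;s)$ is the infimum of the costs of the tails from $(k,s)$. A single pattern with integers $(k,0,0)$ is a tail, so $U^*(k;s)<\infty$.

Let $\kappa=(0,x,b,y,s,s')$ with $b\ge1$. Placing $\kappa$ before any tail from $(x+1,s')$ gives a chain with weights $1,b\eta_1,\dots,b\eta_m$. Hence
$$g(\kappa)+b\,U^*(x+1;s')\ge0.\tag{13}$$
Taking $x=k-1$ and $b=1$ shows that $U^*(k;s')>-\infty$ for all $k\in[n]$ and $s'\in S$.

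Now (4) holds with $\rho=\rho^*$ and $\lambda=1$. For $a\ge1$ it follows from (5), and for $a=0<b$ it is (13). For $a=b=0$ the pattern is itself a chain. Part (i) completes the proof. ∎

The proof of Theorem 2 uses two lemmas on the sequences (11) and (8).

**Lemma 2.** *We have $\gamma_1=1$ and $\gamma_{k+1}=Bk\gamma_k-1/(e^\beta-1)$. The sequence $\gamma_k$ is decreasing, and*
$$\frac{k+1}{2k}\le k\gamma_k\le1.\tag{14}$$
*Moreover, for integers $j\ge0$ and $t\ge j+1$,*
$$t\,(1-t\gamma_{j+1})_+\le j/2.\tag{15}$$

*Proof.* The initial value and the recursion follow directly from (11). Also,
$$k\gamma_k=\frac\beta{e^\beta-1}\Big(1+\frac\beta{k+1}+\frac{\beta^2}{(k+1)(k+2)}+\cdots\Big).$$
This is decreasing in $k$, so $\gamma_k$ decreases and $k\gamma_k\le1$.

The lower bound in (14) is an equality for $k=1$, so let $k\ge2$. The function $(e^\beta-1)/\beta$ is convex, and hence it is at most $1+(e-2)\beta$ on $(0,1]$. Therefore
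$$k\gamma_k\ge\frac{1+\beta/(k+1)}{1+(e-2)\beta}\ge\frac{k+2}{(k+1)(e-1)}\ge\frac{k+1}{2k}.$$
The second step holds because $1/(k+1)<e-2$, so the fraction is smallest at $\beta=1$. The third holds because $2k(k+2)/(k+1)^2\ge16/9>e-1$.

For (15), put $k=j+1$. Since $\gamma_k\ge1/(2k)$, the function $t(1-t\gamma_k)$ is nonincreasing for $t\ge k$. By (14), its value at $t=k$ is at most $(k-1)/2$. ∎

**Lemma 3.** *With the notation of (7) and (8), let $u_k=(1-c)\beta+c\sigma v_k$.*

*(a) We have $1-e^{-\beta}\le\sigma\le\rho\le\beta$, and (10) holds. If $n\ge3$, then $1/\sigma\ge B+1/2$.*

*(b) For $k\in[n+1]$, we have $\gamma_k\le v_k\le1$.*

*(c) For $k\in[n]$, we have $u_{k+1}\le Bu_k$.*

*Proof.* (a) Let $E=\sum_{k=0}^{n-1}p_k$. We have $\sum_{k=1}^nkp_k=\beta E$ and $(n-1)\tau_1=np_n$. The fractions in (7) for $x=0$ and $x=1$ are therefore
$$(1-c)\beta+c\sigma_0\qquad\text{and}\qquad(1-c)\frac{\beta E+\tau_1}{E+\tau_1}+c\Big(1-\frac1{E+\tau_1}\Big),$$
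where $\sigma_0=1-(1-p_n)/E$.

The remainder $e^\beta-E=\sum_{k\ge n}p_k$ is at most $p_ne^\beta$. It is also at most $p_n\sum_{i\ge0}n^{-i}=\tau_1$. Hence both fractions are at least $(1-c)\beta+c(1-e^{-\beta})$. Both tend to this value as $n\to\infty$. This proves (10) and $\sigma\ge1-e^{-\beta}$.

Next,
$$\sigma\le\sigma_0=\frac\beta E\sum_{k=0}^{n-1}\frac{\beta^k}{(k+1)!}\le\beta,$$
and $\rho$ is a convex combination of $\sigma$ and $\beta$. For $n\ge3$, collecting powers of $\beta$ gives
$$E\big[1-(B+\tfrac12)\sigma_0\big]=\sum_{k=1}^{n-1}\frac{(k-1)\beta^k}{2(k+1)!}-\frac{\beta^n}{2\,n!}\ge\frac{\beta^2}{12}-\frac{\beta^n}{2\,n!}\ge0.$$
Thus $1/\sigma\ge1/\sigma_0\ge B+1/2$.

(b) By (a), $1-1/\sigma\ge-1/(e^\beta-1)$. Comparing the two recursions gives $v_k\ge\gamma_k>0$.

For the upper bound, rewrite (8) as
$$u_1=\rho,\qquad u_{k+1}=Bku_k+\rho-w(k),\quad k\in[n].\tag{16}$$
Multiply by $p_k$ and use $Bkp_k=p_{k-1}$. The sum telescopes to
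$$p_{n-1}u_n=\sum_{k=0}^{n-1}p_k(\rho-w(k)).$$
By (7), the right side is at most $\tau_x(w(n)-x\rho)$ for both values of $x$. Since $p_{n-1}=B(n-x)\tau_x$, we obtain $B(n-x)u_n\le w(n)-x\rho$. By (16), the cases $x=0$ and $x=1$ read
$$u_{n+1}\le\rho,\qquad u_{n+1}\le Bu_n.\tag{17}$$

The first inequality says that $v_{n+1}\le1$. Note that $1/\sigma\le1+1/(e^\beta-1)\le1+B$. If $v_k>1$ for some $2\le k\le n$, then $v_{k+1}>2B+1-1/\sigma\ge1$. Repeating this step gives $v_{n+1}>1$, a contradiction.

(c) By (16),
$$d_k:=u_{k+1}-Bu_k=c\sigma B(k-1)v_k+\rho-1.$$
Suppose that $d_k>0$ for some $k<n$. Then $u_{k+1}>u_k$, so $v_{k+1}>v_k>0$ and $d_{k+1}>d_k>0$. Repeating this step gives $d_n>0$. But $d_n\le0$ by (17). ∎

**Proof of Theorem 2.** Equation (10) was proved in Lemma 3.

*Step 1: the upper bound.* Fix $x\in\{0,1\}$. For $k=0,\dots,n$, let $\kappa_k$ have state $\beta^kw$ and beliefs
$$s_k=(1+\delta)\beta^kw,\qquad s'_k=(1-\delta)\beta^kw.$$
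Give it the integers $(k,0,1)$ if $k<n$, and $(n-x,x,0)$ if $k=n$. Since $(1+\delta)\beta=1-\delta$, this is a chain. Its weights satisfy $\theta_k\beta^k=p_k$ for $k<n$ and $\theta_n\beta^n=\tau_x$. Its ratio in (3) is thus the corresponding fraction in (7). Lemma 1 gives the upper bound, using only multiples of $w$.

*Step 2: reduction to basis curves.* We verify (4) for $U=U^{\rm opt}$ and $\lambda=1/(1-\delta)$. By Lemma 3, $U(k;s)$ is a linear function of $s$ with nonnegative coefficients. Hence (6) gives
$$(1-\delta)U(k;y)\le U(k;s)\le(1+\delta)U(k;y)\qquad\text{for all }s\in S(y).$$
Writing $j=a+x$ and $\ell=b+x$, it suffices to show that
$$F:=\rho\,y(\ell)-y(j)+Ba\,U(j;y)-b\,U(j+1;y)\le0.\tag{18}$$

The expression $F$ is linear in $y$. As in [7, Lemma 2], every $y\in\mathcal C_c$ is a nonnegative combination of the curves
$$y_t(k)=(1-c)k+c\min(k,t),\qquad t\in[n].$$
Indeed, $y(k)-(1-c)y(1)k$ is concave, nondecreasing and zero at $0$. It therefore equals $\sum_t\alpha_t\min(k,t)$ with $\alpha_t\ge0$. Evaluating at $k=1$ gives $\sum_t\alpha_t=cy(1)$, so $y=\sum_t(\alpha_t/c)y_t$.

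We may thus take $y=y_t$. Its extension is $\bar y_t(z)=(1-c)z+c\min(z,t)$ for all $z\ge0$. Therefore
$$\phi_k:=U(k;y_t)=(1-c)\beta+c\sigma\min(1,tv_k).$$
By Lemma 3(b), $\phi_k\ge u_k$. If $j=0$, then $F=\rho(y_t(b)-b)\le0$. From now on, let $j\ge1$.

*Step 3: eliminating $x$ and $b$.* Call $z\in[0,1]$ *admissible* if $\psi=(1-c)\beta+c\sigma z$ satisfies $\psi\le B\phi_j$ and, when $j<n$, also $\psi\le\phi_{j+1}$. Recall that $b=0$ when $j=n$. For admissible $z$, we then have
$$Ba\phi_j-b\phi_{j+1}\le Bj\phi_j-\ell\psi.$$
By Lemma 3(a), $(1-c)\rho\le\psi\le\rho$. The function $\rho y_t(\ell)-\ell\psi$ is thus nondecreasing for $\ell\le t$ and nonincreasing for $\ell\ge t$. Its maximum is $t(\rho-\psi)=c\sigma t(1-z)$. The terms $(1-c)j$ in $Bj\phi_j$ and $y_t(j)$ cancel, and we obtain
$$\frac F{c\sigma}\le t(1-z)+Bj\min(1,tv_j)-\frac{\min(j,t)}\sigma.\tag{19}$$

*Step 4: the choice of $z$.* There are three cases.

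If $t\le j$, take $z=v_{j+1}$. Then $\psi=u_{j+1}$, and $z$ is admissible by Lemma 3(b) and (c). By (8), the right side of (19) is at most
$$t\,\big(1-v_{j+1}+Bjv_j-1/\sigma\big)=0.$$

If $t>j$ and $n\ge3$, take $z=\min(1,t\gamma_{j+1})$. It is admissible because $v_j$ and $v_{j+1}$ are both at least $\gamma_{j+1}$. By (15) and Lemma 3(a), the right side of (19) is at most
$$j\,\big(1/2+B-1/\sigma\big)\le0.$$

If $t>j$ and $n=2$, then $j=1$ and $t=2$. Take $z=\min(1,2v_2)$, which is admissible because $\psi=\phi_2\le\rho=\phi_1$. By (8), $B-1/\sigma=v_2-1$, so the right side of (19) equals
$$2(1-2v_2)_+-(1-v_2).$$
This is nonpositive for $1/3\le v_2\le1$. By (14) and Lemma 3(b), we have $3/8\le v_2\le1$.

This proves (18), and Theorem 1(i) gives the guarantee $\rho$. ∎

**Proof of Proposition 1.** By Lemma 2,
$$B'k\gamma_k-\gamma_{k+1}=\frac{B'}{B(e^\beta-1)}+\Big(\frac{B'}B-1\Big)\gamma_{k+1}.$$
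Since $\gamma_k$ decreases to zero, the left side is positive and
$$\mu=1+\sup_{k\ge1}\,(B'k\gamma_k-\gamma_{k+1}).\tag{20}$$
Taking $k=1$ and using $\gamma_2\le1/2$ gives $\mu\ge B'+1/2$.

We verify (4) with $\rho=1/\mu$ and $\lambda=1/(\mu(1-\delta'))$. Step 2 of the preceding proof applies to $U^\delta$, so it suffices to consider $y(k)=\min(k,t)$. With $\phi_k=\min(1,t\gamma_k)$, $j=a+x$ and $\ell=b+x$, we must show that
$$\min(\ell,t)-\mu\min(j,t)+B'a\phi_j-b\phi_{j+1}\le0.$$
This is clear for $j=0$. For $j\ge1$, we have $B'a\phi_j-b\phi_{j+1}\le B'j\phi_j-\ell\phi_{j+1}$, because $\phi_k$ is nonincreasing. Maximizing over $\ell$ bounds the left side by
$$t(1-\phi_{j+1})+B'j\phi_j-\mu\min(j,t).$$
If $t\le j$, this is at most $t(1-\gamma_{j+1}+B'j\gamma_j-\mu)\le0$ by (20). If $t>j$, it is at most $j(1/2+B'-\mu)\le0$ by (15).

For tightness, let $n>k$, and let $(\rho,\lambda)$ satisfy (4). Take the state $y=\min(\cdot,1)$ with beliefs $s=(1+\delta')y$ and $s'=(1-\delta')y$. The patterns with integers $(0,0,1)$ and $(k,0,1)$ give
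$$\rho\le\lambda(1-\delta'),\qquad\rho+\lambda(1-\delta')(B'k\gamma_k-\gamma_{k+1})\le1.$$
Hence $\rho\,(1+B'k\gamma_k-\gamma_{k+1})\le1$. By Theorem 1(i) and (20), the infimum over $n$ of the price of anarchy is $1/\mu$.

For $\delta=0$, we have $\gamma_2=1-1/(e-1)$, so $\mu=B'+1/(e-1)$. Put $z=1/B'\in(0,1]$. The partial fraction expansion of the hyperbolic cotangent gives
$$\frac1{1-e^{-z}}=\frac1z+\frac12+\sum_{m\ge1}\frac{2z}{z^2+4\pi^2m^2}\ge\frac1z+\frac12+\frac{z/12}{1+1/(4\pi^2)}\ge\frac1z+\frac12+0.08z.$$
Since $0.02/z+0.08z\ge0.08$, the right side is at least $0.98/z+0.58$, which exceeds $0.98\mu$. ∎

**Proof of Theorem 3.** *The upper bound.* Let $K=1/(B^2-1)$. For each $A\subseteq[n]$, create a resource $r_A$ with welfare $f_A=B^{|A|}g_A$, where
$$g_A(T)=\min(|T\cap A|,K)+|T\setminus A|.$$
These functions are monotone and submodular.

We claim that $g_{A+i}\le g_A\le B^2g_{A+i}$ for $i\notin A$. The two functions agree at $T$ unless $i\in T$ and $|T\cap A|+1>K$. In that case, put $q=|T\setminus(A+i)|$. Then
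$$g_{A+i}(T)=K+q\le g_A(T)\le K+1+q\le(1+1/K)(K+q),$$
and $1+1/K=B^2$. This proves the claim, and it follows that $\beta f_A\le f_{A+i}\le Bf_A$.

For each agent $i$ and each $A\not\ni i$, let $i$ hold the same belief about $r_A$ and $r_{A+i}$, namely
$$s^{i,A}=\tfrac12(1-\delta^2)(f_A+f_{A+i}).$$
This function is monotone and submodular. It is admissible for both resources, because
$$\tfrac12(1-\delta^2)(1+\beta)=1-\delta,\qquad\tfrac12(1-\delta^2)(1+B)=1+\delta.$$

Give agent $i$ the two actions $a_i^{\rm ne}=\{r_A:i\in A\}$ and $a_i'=\{r_A:i\notin A\}$. At both $\mathbf a^{\rm ne}$ and $(a_i',\mathbf a_{-i}^{\rm ne})$, its view consists of the pairs $(A+i,s^{i,A})$ with $A\not\ni i$. Thus $\mathbf a^{\rm ne}$ is an equilibrium of every local design. Finally,
$$W(\mathbf a^{\rm ne})\le K\sum_AB^{|A|}=K(1+B)^n,$$
$$W(\mathbf a')=\sum_AB^{|A|}(n-|A|)=n(1+B)^{n-1}.$$
The ratio is at most $K(1+B)/n=1/((B-1)n)$.

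*The lower bound.* We follow Vetta's argument [12] and keep track of the errors. Fix an allocation $\mathbf a$ and an optimum $\mathbf a^{\rm opt}$, and put
$$\Delta=\frac1{1-\delta}\sum_i\big[U_i(\mathbf a)-U_i(a_i^{\rm opt},\mathbf a_{-i})\big].$$
Consider a resource with welfare $f$, with users $T$ in $\mathbf a$ and users $O$ in $\mathbf a^{\rm opt}$. Its contribution to $\Delta$ is at most
$$\sum_{i\in T\setminus O}\big[Bf(T)-f(T-i)\big]+\sum_{i\in O\setminus T}\big[Bf(T)-f(T+i)\big].$$
There are at most $n$ terms. By submodularity and monotonicity,
$$\sum_{i\in T\setminus O}[f(T)-f(T-i)]\le f(T),\qquad\sum_{i\in O\setminus T}[f(T+i)-f(T)]\ge f(O)-f(T).$$
The contribution is therefore at most $((B-1)n+2)f(T)-f(O)$. Summing over resources gives
$$\Delta\le\big((B-1)n+2\big)W(\mathbf a)-W(\mathbf a^{\rm opt}).$$
In a coarse correlated equilibrium, $\Delta$ has nonnegative expectation, and the bound follows. ∎
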